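# On the Number of Budgets Which Make the Sandwich Approximation of a Regular Utility Thin

Claude

*Autonomous unpublished manuscript*

**Abstract** Finitely many observations of a demand enclose the normalized utility between a lower and an upper function. How many well chosen budgets bring these two functions within $\varepsilon$ of each other on a compact set with nonempty interior? We answer, up to constant factors, for exact observations of a regular ($C^2$, positively curved) utility of $n$ goods, with $n$ fixed. The number is $\varepsilon^{-2}$ for two goods, $\varepsilon^{-2}\log^2(1/\varepsilon)$ for three and $\varepsilon^{-(n+1)/2}$ for more. If the utility is only known to lie in a small $C^2$ neighborhood of a given one, two rounds of questions reach this order. One deterministic round reaches it if and only if $n\ge6$, and its optimal order is found for every $n$. On the same neighborhood, deterministic sequential estimation that relies on smoothness is cheaper than the sandwich by a factor of order $\varepsilon^{-1/2}$.

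**Keywords** Sandwich Approximations, Afriat's Construction, Quasiconcave Utility Functions, Revealed Preferences, Optimal Design

**Mathematics Subject Classification** 91B42 · 26B25 · 41A25

## 1 Introduction.

A consumer is offered finitely many budgets and her choices are recorded. Many increasing quasiconcave functions explain these choices. Once normalized on the diagonal, they lie between two envelopes $u_-$ and $u_+$. These are the sandwich approximations of [8, 9], which Crouzeix [7, Section 9] sets against the construction of Afriat [1]. They provide a certificate: when $u_+(x)<u_-(y)$, every such explanation of the data ranks $y$ above $x$. Varian [19] gave related bounds.

In [7] the closing of the sandwich is compared with Riemann integration. The comparison suggests the question which one asks of a quadrature rule: where should the nodes be put, and how many are needed for a given precision?

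The closest earlier results are qualitative. For Lipschitzian preferences, Mas-Colell [16, 17] proved that the demand determines the preorder and that dense observations recover it in the limit. Kübler, Malhotra and Polemarchakis [15] deduced that each strict comparison is revealed after finitely many observations, without a bound on their number. Some regularity is needed, since uniqueness fails in general [8, 11]. Blundell, Browning and Crawford [4] choose incomes sequentially to tighten such bounds, the prices being given. Quantitative results exist for other problems: predicting demand from random budgets [3, 13], recovering preferences from binary choices [6], and learning parametric utilities from queries [2]. To our knowledge, the size of an optimal set of budgets for the sandwich has not been studied.

We determine its order for regular utilities, in the sense of Section 2. The unknown utility lies in a small $C^2$ neighborhood of a known one, observations are exact, procedures are deterministic, and errors are measured on a fixed compact set with nonempty interior. In the table, $\log$ stands for $\log(1/\varepsilon)$.

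| Number of goods | $2$ | $3$ | $4$ | $5$ | $n\ge6$ |
|---|---|---|---|---|---|
| Sandwich, one round | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}\log^4$ | $\varepsilon^{-(n+1)/2}$ |
| Sandwich, two rounds or more | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^2$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-(n+1)/2}$ |
| Sequential estimation | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2}\log^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-n/2}$ |

Each entry is both an upper and a lower bound. The lower bound in the second line holds for each regular utility separately, even for an observer who already knows it.

Three borrowed ideas enter the upper bounds. Ascending and descending chains of budgets go back to Samuelson [18] and Houthakker [14]. A net of normals with mesh $\sqrt\varepsilon$ approximates a convex body within $\varepsilon$ [5, 12], and doing this on $1/\varepsilon$ level sets accounts for the last column. Dyadic trees whose cost changes behavior at a critical dimension are familiar in branched transport [20]. They appear here because the observations must also be linked to each other by revealed preference, and with few goods the links are the expensive part. All the lower bounds come from one construction, a smooth hill whose slope escapes the observations.

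## 2 Notation.

Let $n\ge2$, $d=n-1$, $G=(0,\infty)^n$, $e=(1,\dots,1)$ and $\Delta=\{p\in G:\langle p,e\rangle=1\}$. Norms of vectors are Euclidean, and $\|f\|_{C^2}$ is the sum of the suprema of $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$.

A **utility** is a continuous quasiconcave function $u$ on $G$ such that $u(x)<u(y)$ when $y-x\in G$, and $u(te)=t$ for $t>0$. It is **regular** (compare Debreu [10]) if

1. $u$ is $C^2$ and $\nabla u(x)\in G$ for all $x$,
2. $\nabla^2u(x)$ is negative definite on $\nabla u(x)^\perp$ for all $x$,
3. the sets $\{u\ge t\}$, $t>0$, are closed in $\mathbb R^n$.

Cobb–Douglas functions of degree one are examples.

A **budget** is a pair $(p,w)\in\Delta\times(0,\infty)$. A regular $u$ has a unique maximizer $X_u(p,w)$ on $B(p,w)=\{x\in G:\langle p,x\rangle\le w\}$. We call $u(X_u(p,w))$ the **level** of the budget. A **panel** is a finite set $\mathcal F$ of budgets.

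Given $u$ and $\mathcal F$, a utility $v$, regular or not, is **compatible** if $X_u(p,w)$ maximizes $v$ on $B(p,w)$ for all $(p,w)\in\mathcal F$. Let $u_-$ and $u_+$ be the infimum and the supremum of the compatible utilities. Then $u_-\le u\le u_+$.

The set of goods is bounded in [7]. Here we keep the whole orthant and fix a compact set $K\subset G$ with nonempty interior. The **width** of the sandwich is
$$W(u,\mathcal F)=\sup_{x\in K}\,[u_+(x)-u_-(x)].$$

We fix an arbitrary regular utility $\bar u$ and set
$$\mathcal U=\{u\text{ regular}:\|u-\bar u\|_{C^2}\le\delta\}.$$
Here $0<\delta\le\delta_0$, where $\delta_0=\delta_0(\bar u,K)$ is chosen in Section 3. Positive constants $c,C$ depend only on $n,K,\bar u,\delta$, and $\varepsilon$ is always small enough in terms of these data. We write $A\asymp A'$ for $cA'\le A\le CA'$.

For $a\in\{0,2\}$, define
$$\Gamma_a(\varepsilon)=\begin{cases}\varepsilon^{-a-1}&\text{if }d<a+2,\\ \varepsilon^{-a-1}\log^{a+2}(1/\varepsilon)&\text{if }d=a+2,\\ \varepsilon^{-(d+a)/2}&\text{if }d>a+2.\end{cases}$$
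Multiplying $\varepsilon$ by a constant changes $\Gamma_a$ by a bounded factor. It will therefore be enough to obtain errors at most $C\varepsilon$, or at least $c\varepsilon$.

## 3 The Dual Side of a Regular Utility.

This section collects classical facts.

a) For $u$ regular, set $P_u=\nabla u/\langle\nabla u,e\rangle$ and
$$E_u(p,t)=\min_x\,[\langle p,x\rangle:u(x)\ge t],\qquad (p,t)\in\Delta\times(0,\infty).$$
Up to signs, this expenditure function is the dual function $F$ of [7]. The minimum is reached, by condition 3, at a point $H_u(p,t)$ which is unique, by condition 2. This point is characterized by $P_u(x)=p$ and $u(x)=t$. Likewise, $X_u(p,w)$ is characterized by $P_u(x)=p$ and $\langle p,x\rangle=w$. Thus $X_u(p,E_u(p,t))=H_u(p,t)$. Also $E_u(p,t)\le\langle p,te\rangle=t$.

b) If $y\neq0$ is orthogonal to $\nabla u(x)$, then
$$\langle DP_u(x)y,y\rangle=\frac{\langle\nabla^2u(x)y,y\rangle}{\langle\nabla u(x),e\rangle}<0.$$
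Hence $(P_u,u)$ is a $C^1$ diffeomorphism with inverse $H_u$, and $\langle D_pH_u\,y,y\rangle<0$ for nonzero $y\in e^\perp$. Differentiation of $E_u=\langle p,H_u\rangle$ and $u(H_u)=t$ gives
$$D_pE_u\,y=\langle H_u,y\rangle,\qquad \partial_tE_u=1/\langle\nabla u(H_u),e\rangle .$$

c) Choose $0<\alpha<\beta$ with $K\subset[\alpha,\beta]^n$, and set $T_j=[2^{-j}\alpha,2^j\beta]$. Every utility maps $T_j^n$ into $T_j$. Choose $\rho>0$ and a compact convex set $\Pi\subset\Delta$ which contains all $p$ with $\langle p,e\rangle=1$ at distance at most $2\rho$ from $P_{\bar u}(T_3^n)$.

When $\delta\to0$, the maps $(P_u,u)$ tend to $(P_{\bar u},\bar u)$ in $C^1$ on compact sets, uniformly in $u\in\mathcal U$. By the inverse function theorem, their inverses converge in the same sense. So there are $\delta_0\le\alpha/4$ and $\Lambda\ge1$ with the following properties for all $u\in\mathcal U$. First, $\|P_u-P_{\bar u}\|\le\rho$ on $T_3^n$. Next, for $p,q\in\Pi$ and $t,t'\in T_4$,
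$$\Lambda^{-1}\le\partial_tE_u(p,t)\le\Lambda,\tag{1}$$
$$\|H_u(p,t)-H_u(q,t')\|\le\Lambda(\|p-q\|+|t-t'|),\tag{2}$$
$$\Lambda^{-1}\|p-q\|^2\le\langle p,H_u(q,t)\rangle-E_u(p,t)\le\Lambda\|p-q\|^2.\tag{3}$$
Relation (3) is Taylor's formula for $E_u(\cdot,t)$ at $q$. From (1) and (3),
$$t-t'\ge\Lambda^2\|p-q\|^2\ \Longrightarrow\ \langle p,H_u(q,t')\rangle\le E_u(p,t).\tag{4}$$
In words, a comparison across a price step $h$ is directly revealed as soon as the levels differ by $\Lambda^2h^2$.

## 4 How Many Budgets?

All procedures are deterministic. They know $K$, $\mathcal U$ and $\varepsilon$, but not $u$. A **two-round procedure** offers a first panel, observes the demands, then offers a second panel. In a **sequential procedure**, each budget may depend on all earlier answers.

**Theorem 4.1** *a) Every panel with $W(\bar u,\mathcal F)\le\varepsilon$ has at least $c\,\varepsilon^{-1}\Gamma_0(\varepsilon)$ budgets.*

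*b) There is a two-round procedure which, for every $u\in\mathcal U$, uses a set $\mathcal F$ of at most $C\varepsilon^{-1}\Gamma_0(\varepsilon)$ budgets and achieves $W(u,\mathcal F)\le\varepsilon$.*

Since $\bar u$ is arbitrary, a) applies to every regular utility.

**Theorem 4.2** *The least size of a panel $\mathcal F$ such that $W(u,\mathcal F)\le\varepsilon$ for all $u\in\mathcal U$ is $\asymp\Gamma_2(\varepsilon)$.*

The ratio $\varepsilon\Gamma_2(\varepsilon)/\Gamma_0(\varepsilon)$ is unbounded exactly when $n\le5$. So a second round improves the order exactly when there are at most five goods, and further rounds never improve it.

In these two theorems the conclusion drawn from the data is valid for every compatible utility. An observer who trusts that $u\in\mathcal U$ may be content with an estimate.

**Theorem 4.3** *Consider sequential procedures which use at most $N$ budgets and return a function $\hat u$ with $\sup_K|\hat u-u|\le\varepsilon$ for every $u\in\mathcal U$. The least possible $N$ is $\asymp\varepsilon^{-1/2}\Gamma_0(\varepsilon)$.*

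Sections 5 and 6 give the upper bounds in Theorems 4.1 and 4.2, and Sections 7 and 8 the lower bounds. Theorem 4.3 is proved in Section 9.

## 5 A Tree of Prices.

We use finite trees with root $o$. Each vertex $\nu$ carries a price $p_\nu\in\Pi$, and two vertices may carry the same price. Each $\nu\ne o$ has a parent $\nu'$ and a **step** $h_\nu>0$ with $\|p_\nu-p_{\nu'}\|\le h_\nu$. Set $S_b=\sum_{\nu\neq o}h_\nu^{-b}$, so that $S_0$ is the number of edges.

**Lemma 5.1** *For each $a\in\{0,2\}$ there is a tree such that*

*a) every point of $\Pi$ is within $2\sqrt\varepsilon$ of some $p_\nu$,*

*b) $\sum h_\nu^2\le112\,\varepsilon$ along every path from the root,*

*c) $S_a\le C\Gamma_a(\varepsilon)$, and in addition $S_1\le C\varepsilon^{-1}\Gamma_0(\varepsilon)$ when $a=0$.*

*Proof* Define $L$ by $2^{-L}\le\sqrt\varepsilon<2^{1-L}$.

1. **Nets:** For $0\le k\le L$, choose $\Pi_k\subset\Pi$ with at most $C2^{kd}$ points, such that every point of $\Pi$ is within $2^{1-k}$ of $\Pi_k$. Take $\Pi_0=\{p_o\}$.

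2. **Weights:** For $1\le k\le L$, set
$$\omega_k=\begin{cases}2^{-k/4}&\text{if }d<a+2,\\ 1/L&\text{if }d=a+2,\\ 2^{-(L-k)/4}&\text{if }d>a+2.\end{cases}$$
Then $\omega_k\le1$ and $\sum_k\omega_k\le7$.

3. **Branches:** Join each point of $\Pi_k$ to a nearest point of $\Pi_{k-1}$ by a new path of $m_k=\lceil4^{-k}/(\varepsilon\omega_k)\rceil$ edges, with equally spaced prices. Give its new vertices the step $2^{2-k}/m_k$.

The net $\Pi_L$ gives a). On a branch of generation $k$ the sum of the squared steps is $16\cdot4^{-k}/m_k\le16\varepsilon\omega_k$, which gives b).

Since $4^{-k}/(\varepsilon\omega_k)\ge1/4$, we have $m_k\le4^{1-k}/(\varepsilon\omega_k)$. The steps of generation $k$ are thus at least $2^k\varepsilon\omega_k$, and for $b\in\{0,1,2\}$
$$S_b\le C\varepsilon^{-b-1}\sum_{k=1}^L2^{k(d-b-2)}\,\omega_k^{-b-1}.$$
For $b=a$, the last sum is at most $C$, $L^{a+2}$ or $C2^{L(d-a-2)}$ in the three respective cases. This gives $S_a\le C\Gamma_a(\varepsilon)$.

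For $a=0$ and $b=1$, the sum is at most $C$ if $d=1$, at most $L^2$ if $d=2$, and at most $C2^{L(d-3)+L/2}\le C2^{L(d-2)}$ if $d\ge3$. This gives the bound on $S_1$. $\square$

## 6 When the Sandwich Is Thin.

Fix $u\in\mathcal U$ and a tree from Lemma 5.1. We omit the index $u$ from $E$ and $H$.

### 6.1 Framing One Indifference Surface.

Let $t\in T_2$. Consider budgets $(p_\nu,w_\nu^\pm)$, with demands $x_\nu^\pm$ and levels $t_\nu^\pm$. They form a **frame at level $t$** if $t_o^+=t_o^-=t$ and, for $\nu\ne o$,
$$\Lambda^3h_\nu^2\le\pm\big[w_\nu^\pm-E(p_\nu,t_{\nu'}^\pm)\big]\le5\Lambda^3h_\nu^2.\tag{5}$$
Induction from the root, using (1) and Lemma 5.1 b), shows that incomes satisfying (5) are positive, that all levels stay in $T_3$, and that
$$\Lambda^2h_\nu^2\le\pm(t_\nu^\pm-t_{\nu'}^\pm)\le5\Lambda^4h_\nu^2,\qquad 0\le\pm(t_\nu^\pm-t)\le560\Lambda^4\varepsilon.\tag{6}$$
Set $\kappa=560\Lambda^4+4\Lambda^2$ and $c_1=\rho^2/(4\Lambda^2)$.

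**Lemma 6.1** *Assume that $\mathcal F$ contains a frame at level $t$. Let $v$ be compatible and $y\in T_3^n$. Then*
$$u(y)\le t-\kappa\varepsilon\ \Longrightarrow\ v(y)\le t+\kappa\varepsilon,$$
$$t+\kappa\varepsilon\le u(y)\le t+c_1\ \Longrightarrow\ v(y)\ge t-\kappa\varepsilon.$$

*Proof* By (4) and (6), $x_{\nu'}^+$ is affordable when $x_\nu^+$ is chosen, and $x_\nu^-$ is affordable when $x_{\nu'}^-$ is chosen. Writing $x_o=H(p_o,t)$, we obtain
$$v(x_\nu^-)\le v(x_o)\le v(x_\nu^+)\quad\text{for all }\nu.$$
For $p\in\Pi$, let $\nu(p)$ be a vertex whose price is within $2\sqrt\varepsilon$ of $p$. Set $q=P_u(y)$, so that $y=H(q,u(y))$.

a) Assume $u(y)\le t-\kappa\varepsilon$ and take $\nu=\nu(q)$. Then $t_\nu^--u(y)\ge4\Lambda^2\varepsilon$. By (4), $y\in B(p_\nu,w_\nu^-)$. Hence $v(y)\le v(x_o)$.

b) Assume $t+\kappa\varepsilon\le u(y)\le t+c_1$. For $p\in\Pi$ and $\nu=\nu(p)$ we have $u(y)-t_\nu^+\ge4\Lambda^2\varepsilon$, so (4) gives
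$$\langle p,x_\nu^+\rangle\le E(p,u(y))\le\langle p,y\rangle.\tag{7}$$
Now let $p$ belong to the closure of $\Delta$ but not to $\Pi$. Then $\|p-q\|>\rho$. Let $p'$ be the point of the segment $[q,p]$ at distance $\rho$ from $q$. It belongs to $\Pi$. For $\nu=\nu(p')$ we have $\|p_\nu-q\|\ge\rho/2$. By (3) and (1),
$$\langle q,x_\nu^+-y\rangle\ge E(q,t_\nu^+)-E(q,u(y))+\frac{\rho^2}{4\Lambda}\ge-\Lambda c_1+\frac{\rho^2}{4\Lambda}=0.$$
Since $\langle p',x_\nu^+-y\rangle\le0$ by (7), it follows that $\langle p,x_\nu^+-y\rangle\le0$.

Thus $\min_\nu\langle p,x_\nu^+\rangle\le\langle p,y\rangle$ for all $p\ge0$. By separation, $y\in\operatorname{conv}\{x_\nu^+\}+\mathbb R_+^n$. Since $v$ is quasiconcave and nondecreasing, $v(y)\ge v(x_o)$.

c) Apply a) to $(t-\kappa\varepsilon)e$ and b) to $(t+\kappa\varepsilon)e$. This gives $|v(x_o)-t|\le\kappa\varepsilon$, and both implications follow. $\square$

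### 6.2 Stacking the Frames.

Given a small $\eta>0$, take a subdivision $\tau_0<\dots<\tau_J$ of $T_1$, endpoints included, with gaps at most $\eta$ and $J\le C/\eta$. The **root budgets** $(p_o,E_{\bar u}(p_o,\tau_j))$ do not depend on $u$. Their levels $t_j$ under $u$ satisfy $|t_j-\tau_j|\le\delta\le\alpha/4$. Together with (1), this gives
$$t_j\in T_2,\qquad t_0\le3\alpha/4,\qquad t_J\ge7\beta/4,\qquad 0<t_{j+1}-t_j\le\Lambda^2\eta.\tag{8}$$

Take $\eta=\varepsilon$ and assume that $\mathcal F$ contains a frame at each level $t_j$. For $y\in K$, there is a $t_j$ on each side of $u(y)$ at a distance between $\kappa\varepsilon$ and $(\kappa+\Lambda^2)\varepsilon$. Lemma 6.1 gives $|v(y)-u(y)|\le(2\kappa+\Lambda^2)\varepsilon$ for every compatible $v$. Hence $W(u,\mathcal F)\le C\varepsilon$.

It remains to obtain these frames without knowing $u$.

### 6.3 One Round.

Take the tree with $a=2$. Offer the root budgets for $\eta=\varepsilon$. For each $\nu\ne o$, offer the price $p_\nu$ with all incomes in $(0,16\beta]$ which are multiples of $h_\nu^2$. This panel does not depend on $u$, and its size is at most $C/\varepsilon+16\beta S_2\le C\Gamma_2(\varepsilon)$.

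Condition (5) asks $w_\nu^\pm$ to lie in an interval of length $4\Lambda^3h_\nu^2$ contained in $(0,16\beta]$. This interval contains a multiple of $h_\nu^2$. By induction from the root, the panel contains a frame at each level $t_j$. This proves the upper bound in Theorem 4.2.

### 6.4 Two Rounds.

Take the tree with $a=0$ and $\eta=\varepsilon$.

1. **First round:** For each $\nu\ne o$, offer the price $p_{\nu'}$ with all incomes in $(0,16\beta]$ which are multiples of $h_\nu$.

2. **Computation:** For each root budget and each sign, go down the tree, starting with the root income. When $w_{\nu'}^\pm$ has been computed, round it up to a multiple of $h_\nu$. Let $\hat x$ be the demand observed in the first round at this income and at the price $p_{\nu'}$. Set
$$w_\nu^\pm=w_{\nu'}^\pm+\langle p_\nu-p_{\nu'},\hat x\rangle\pm3\Lambda^3h_\nu^2.\tag{9}$$

3. **Second round:** Offer the root budgets and all the budgets $(p_\nu,w_\nu^\pm)$.

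The number of budgets is at most $CS_1+C\varepsilon^{-1}S_0\le C\varepsilon^{-1}\Gamma_0(\varepsilon)$.

We check (5) by induction. Since $t_{\nu'}^\pm\in T_3$ and $h_\nu\le C\sqrt\varepsilon$, the rounded income is at most $16\beta$ and its level is in $T_4$. By (1) and (2), $\|\hat x-x_{\nu'}^\pm\|\le\Lambda^2h_\nu$. As $w_{\nu'}^\pm=\langle p_{\nu'},x_{\nu'}^\pm\rangle$,
$$w_\nu^\pm-E(p_\nu,t_{\nu'}^\pm)\mp3\Lambda^3h_\nu^2=\big[\langle p_\nu,x_{\nu'}^\pm\rangle-E(p_\nu,t_{\nu'}^\pm)\big]+\langle p_\nu-p_{\nu'},\hat x-x_{\nu'}^\pm\rangle .$$
By (3), the right side has absolute value at most $(\Lambda+\Lambda^2)h_\nu^2\le2\Lambda^3h_\nu^2$. So (5) holds, and Theorem 4.1 b) is proved.

## 7 How to Hide a Hill.

In this section we work in $\mathbb R^d$, and constants depend only on $d$. We look for a function with bounded Hessian which rises as high as possible while remaining flat, or nearly flat, at given points. It is built from circular ramps. The first lemma shows that isolated points, however numerous, do not obstruct a ramp.

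**Lemma 7.1** *Let $z\in\mathbb R^d$, $0<32h\le r$, and let $Y,Z\subset\mathbb R^d$ be finite. Assume that distinct points of $Y$ are more than $4h$ apart, and that at most $r/(32h)$ points of $Z$ are within $2r$ of $z$. Then there is a smooth $\varphi:\mathbb R^d\to[0,rh]$ such that*

*a) $\varphi(\xi)=rh$ if $\|\xi-z\|\le r$, and $\varphi(\xi)=0$ if $\|\xi-z\|\ge2r$,*

*b) $\|\nabla\varphi\|\le Ch$ and $\|\nabla^2\varphi\|\le C$,*

*c) $\nabla\varphi(\xi)=0$ if $\xi$ is at distance at most $h$ from $Y\cup Z$.*

*Proof* Set
$$R=(-\infty,r]\cup[2r,\infty)\cup\{\|y-z\|:y\in Z\}.$$
The set of real numbers at distance more than $4h$ from $R$ has measure at most $r$ and at least $r-8h-8h\cdot r/(32h)\ge r/2$. Convolve its indicator function with a standard mollifier supported in $[-h,h]$. The result $g$ satisfies $0\le g\le1$, $|g'|\le C/h$ and $r/2\le\int g\le r$, and it vanishes within $3h$ of $R$. Define
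$$f(\xi)=\frac{rh}{\int g}\int_{\|\xi-z\|}^\infty g(\tau)\,d\tau .$$
This function has values in $[0,rh]$ and satisfies a) and b).

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Set
$$\varphi(\xi)=f(\xi)+\sum_{y\in Y}\zeta\Big(\frac{\xi-y}{h}\Big)\,[f(y)-f(\xi)].$$
The terms of the sum have disjoint supports, and on each support $|f(y)-f(\xi)|\le Ch^2$. So $\varphi$ has values in $[0,rh]$ and satisfies b). It is constant on the ball of radius $h$ around each point of $Y$.

Finally, let $\|\xi_0-z\|\in R$. Then $f$ is constant within $3h$ of $\xi_0$. Hence every term of the sum vanishes within $h$ of $\xi_0$, and $\varphi=f(\xi_0)$ there. This gives a) and the rest of c). $\square$

We now pile up ramps of different radii. Each data point is put in a set $Z$ for at most one radius, which is what produces the exact power of the logarithm.

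**Proposition 7.1** *There is $c_0>0$ such that the following holds for $a\in\{0,2\}$ and small $\varepsilon$. Let $(\xi_i,s_i)\in\mathbb R^d\times\mathbb R$, $1\le i\le N$, with $N\le c_0\Gamma_a(\varepsilon)$. If $a=0$, assume that all $s_i$ are zero. Then there are $s^*\in[0,1]$, a point $z$ with $\|z\|\le1$, and a smooth function $\phi$ vanishing for $\|\xi\|\ge3$, such that*
$$0\le\phi\le\phi(z)=\varepsilon,\qquad\|\nabla\phi\|\le C\sqrt\varepsilon,\qquad\|\nabla^2\phi\|\le C,\tag{10}$$
$$\|\nabla\phi(\xi_i)\|^2\le C|s_i-s^*|\quad\text{for all }i.\tag{11}$$
*If $a=0$, then $s^*=0$, so that all $\nabla\phi(\xi_i)$ vanish. If $a=2$, then $s^*$ differs from every $s_i$.*

*Proof* a) *The scales.* We choose an integer $L$ and radii $r_k=4^{k-L}r_L$, $0\le k\le L$, as follows.

- If $d<a+2$, take $L=1$ and $r_1=1$.
- If $d=a+2$, take $r_L=1$ and $L$ the largest integer with $4^{1-L}\ge8\sqrt\varepsilon$.
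- If $d>a+2$, take $L=1$ and $r_1=8\sqrt\varepsilon$.

Set $\sigma=2\varepsilon/L$ and $h_k=\sigma/r_k$. For $1\le k\le L$ we have $h_{k-1}=4h_k$, $32h_k\le r_k\le1$ and $h_k^2\le2\varepsilon$. In each of the three cases,
$$r_k^{d-1}h_k^{a+1}=\sigma^{a+1}r_k^{d-a-2}\le CL/\Gamma_a(\varepsilon).\tag{12}$$

b) *The nets.* Equip $\mathbb R^d\times\mathbb R$ with the distance $\max(\|\xi-\xi'\|,|s-s'|^{1/2})$. Choose successively subsets $D_0\subset D_1\subset\dots\subset D_L$ of the data, with $D_k$ maximal among the subsets whose points are more than $h_k$ apart. Every data point is within $h_k$ of $D_k$. The cardinalities $N_k$ of $D_k\setminus D_{k-1}$ satisfy $\sum_kN_k\le N$.

Draw $z$ uniformly in the unit ball. If $a=2$, draw $s^*$ independently and uniformly in $[0,1]$. If $a=0$, take $s^*=0$. Define
$$Y_k=\{\xi:(\xi,s)\in D_{k-1},\ |s-s^*|\le2h_k^2\},$$
$$Z_k=\{\xi:(\xi,s)\in D_k\setminus D_{k-1},\ |s-s^*|\le2h_k^2\}.$$
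Two distinct points of $D_{k-1}$ which contribute to $Y_k$ have $|s-s'|^{1/2}\le2h_k$, and therefore $\|\xi-\xi'\|>4h_k$. Moreover, since $(\xi_i,s_i)$ is within $h_k$ of $D_k$,
$$|s_i-s^*|\le h_k^2\ \Longrightarrow\ \operatorname{dist}(\xi_i,Y_k\cup Z_k)\le h_k.\tag{13}$$

c) *The good scales.* Call $k\in\{1,\dots,L\}$ bad if more than $r_k/(32h_k)$ points of $Z_k$ are within $2r_k$ of $z$. A given point of $D_k\setminus D_{k-1}$ contributes such a point with probability at most $4h_k^a(2r_k)^d$. By Markov's inequality and (12), the expected number of bad indices is at most
$$C\sum_kN_k\,r_k^{d-1}h_k^{a+1}\le CLN/\Gamma_a(\varepsilon).$$
This is at most $L/2$ if $c_0$ is small. So, with positive probability, at least $L/2$ indices are good. Fix such a pair $(z,s^*)$, with $s^*$ different from all $s_i$ when $a=2$.

d) *The hill.* For each good $k$, Lemma 7.1 applied to $r_k,h_k,Y_k,Z_k$ gives a function $\varphi_k$. Their sum reaches its maximum at $z$, and this maximum is at least $L\sigma/2=\varepsilon$. Multiply the sum by a number in $(0,1]$ to obtain $\phi$ with $\phi(z)=\varepsilon$.

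The gradients of the $\varphi_k$ are supported in the disjoint annuli $r_k\le\|\xi-z\|\le2r_k$. This gives (10). If $\nabla\varphi_k(\xi_i)\ne0$, then $|s_i-s^*|>h_k^2$ by (13), while $\|\nabla\phi(\xi_i)\|\le Ch_k$. This gives (11). $\square$

## 8 When the Sandwich Stays Thick.

### 8.1 Back to Afriat's Construction.

A level surface of another utility can lie inside the sandwich even if that utility does not explain the data. It is enough that no observation reveals a point below the surface to be preferred to a point above it. The lemma below is a variant of the constructions of Afriat [1] and Varian [19]. The idea of inserting a convex set into a preference also appears in [15, 16].

**Lemma 8.1** *Let $u,v$ be regular, $t>0$, $\mathcal F=\{(p_i,w_i)\}$ and $x_i=X_u(p_i,w_i)$. Assume that each $i$ is of one of the two types*
$$(+)\quad v(x_i)>t,\qquad\qquad(-)\quad v<t\ \text{ on }B(p_i,w_i).$$
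*Then $u_-(y)\le t\le u_+(y)$ for every $y$ with $v(y)=t$.*

*Proof* Add to the pairs $(x_i,p_i)$ the two pairs $(y,P_v(y))$ and $(te,P_v(te))$. Set $\mu_i=u(x_i)$ for type $(+)$, $\mu_i=0$ for the new pairs, and $\mu_i=-1/u(x_i)$ for type $(-)$. We claim that
$$\mu_i\ge\mu_j\ \Rightarrow\ \langle p_j,x_i-x_j\rangle\ge0,\qquad\mu_i>\mu_j\ \Rightarrow\ \langle p_j,x_i-x_j\rangle>0.\tag{14}$$
If $i$ and $j$ have the same type, this holds because $x_j$ maximizes the increasing function $u$ on its budget set. If $j$ is new, the same argument applies with $v$. In the remaining case with $\mu_i\ge\mu_j$, the index $j$ has type $(-)$ and $v(x_i)\ge t$, so $x_i\notin B(p_j,w_j)$.

Choose $\lambda>0$ with $\lambda\langle p_j,x_i-x_j\rangle\ge1$ whenever $\mu_i>\mu_j$. For $A>1$, set
$$g(x)=\min_j\,A^{-\mu_j}\big[\lambda\langle p_j,x-x_j\rangle-1\big].$$
At $x=x_i$, the terms with $\mu_j\le\mu_i$ are at least $-A^{-\mu_i}$, by (14) and the choice of $\lambda$. The same holds for the terms with $\mu_j>\mu_i$ when $A$ is large. Hence $g(x_i)=-A^{-\mu_i}$, and $x_i$ maximizes $g$ on its budget set.

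The function $g$ is concave and increasing, and $g(y)=g(te)=-1$. With $k(\tau)=g(\tau e)$, the function $k^{-1}\circ g$ is a compatible utility whose value at $y$ is $t$. $\square$

The competing utility is thus concavifiable, and even a scaling of a concave piecewise affine function.

### 8.2 Putting the Hill on the Utility.

Choose $x^0$ in the interior of $K$, off the diagonal. For $\ell>0$, set
$$\xi(x)=\ell^{-1}(x_1-x^0_1,\dots,x_d-x^0_d),\qquad s(x)=\ell^{-1}\big[\bar u(x)-\bar u(x^0)\big],$$
where the subscripts denote coordinates. Since $\partial_n\bar u>0$, the map $(\xi,s)$ is a $C^2$ diffeomorphism of $G$ onto an open set. Fix $\ell$ so small that this set contains $Q=\{\|\xi\|\le4,\ |s|\le4\}$, and that the preimage $O$ of $Q$ lies in $K$ and misses the diagonal.

If $\Phi$ is supported in $Q$ and $\|\Phi\|_{C^2}$ is below a suitable constant, then
$$\bar u+\Phi(\xi,s)\in\mathcal U.\tag{15}$$
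Indeed, conditions 1 and 2 of regularity persist on the compact set $O$, and nothing changes outside it. Condition 2 excludes an interior minimum on any segment, which gives quasiconcavity.

Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-2,2]$ and supported in $(-4,4)$. By (10), relation (15) applies to $\Phi=\theta\chi(s)\phi(\xi)$ for every small enough constant $\theta\in(0,1]$, independently of $\varepsilon$.

### 8.3 The Utility Is Known.

We prove Theorem 4.1 a). Let $\mathcal F$ have $N\le(c_0\ell/4)\,\varepsilon^{-1}\Gamma_0(\varepsilon)$ budgets, with demands $x_i$ under $\bar u$. By averaging, there is $t^*\in[\bar u(x^0),\bar u(x^0)+\ell]$ such that
$$I=\{i:|\bar u(x_i)-t^*|\le2\varepsilon\}$$
has at most $4\varepsilon N/\ell\le c_0\Gamma_0(\varepsilon)$ elements.

Apply Proposition 7.1 with $a=0$ to the points $(\xi(x_i),0)$, $i\in I$. The utility $v=\bar u+\theta\chi(s)\phi(\xi)$ is regular, and $\bar u\le v\le\bar u+\varepsilon$. Choose $t\in[t^*,t^*+\varepsilon]$ different from all $v(x_i)$.

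1. If $i\in I$, then $\nabla v(x_i)=\nabla\bar u(x_i)$. So $x_i$ maximizes $v$ on its budget set, and $i$ is of type $(+)$ or $(-)$.
2. If $\bar u(x_i)>t^*+2\varepsilon$, then $v(x_i)>t$, and $i$ is of type $(+)$.
3. If $\bar u(x_i)<t^*-2\varepsilon$, then $v\le\bar u(x_i)+\varepsilon<t$ on the budget set, and $i$ is of type $(-)$.

Take $y\in O$ with $\xi(y)=z$ and $\bar u(y)=t-\theta\varepsilon$. Then $v(y)=t$. By Lemma 8.1 the sandwich at $y$ contains $t$, and it also contains $\bar u(y)$. Hence $W(\bar u,\mathcal F)\ge\theta\varepsilon$. $\square$

### 8.4 The Panel Is Fixed in Advance.

We prove the lower bound in Theorem 4.2. The roles are now exchanged: the hill is put on the true utility, and $\bar u$ supplies the surface.

Let $\mathcal F$ have at most $c_0\Gamma_2(\varepsilon)$ budgets. Let $\bar x_i$ be the demands under $\bar u$, with coordinates $(\xi_i,s_i)$. Proposition 7.1 with $a=2$ gives $s^*$, $z$ and $\phi$. Set
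$$u=\bar u+\theta\chi(s)\phi(\xi)\in\mathcal U,\qquad t=\bar u(x^0)+\ell s^*,\qquad x_i=X_u(p_i,w_i).$$
We check the assumption of Lemma 8.1 with $v=\bar u$. The constants $C$ below do not depend on $\theta$.

If $s_i<s^*$, then $\bar u\le\bar u(\bar x_i)<t$ on the budget set, and $i$ is of type $(-)$. If $s_i>s^*$ and $\bar x_i\notin O$, then $u=\bar u$ near $\bar x_i$. So $x_i=\bar x_i$, and $i$ is of type $(+)$.

There remains the case $s_i>s^*$ and $\bar x_i\in O$. We have
$$\nabla u=\big[1+\theta\ell^{-1}\chi'(s)\phi(\xi)\big]\nabla\bar u+\theta\ell^{-1}\chi(s)\,(\nabla\phi(\xi),0).$$
The prices $p_i=P_{\bar u}(\bar x_i)$ and $q_i=P_u(\bar x_i)$ belong to $\Pi$, and this formula gives
$$\|p_i-q_i\|\le C\theta\|\nabla\phi(\xi_i)\|.$$
Write $\bar x_i=H_u(q_i,\tau)$ and $x_i=H_u(p_i,\tau')$. Then $\alpha\le\tau\le\tau'\le\beta+\delta$. By (3),
$$E_u(p_i,\tau')=w_i=\langle p_i,\bar x_i\rangle\le E_u(p_i,\tau)+\Lambda\|p_i-q_i\|^2.$$
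So $\tau'-\tau\le\Lambda^2\|p_i-q_i\|^2$ by (1), and (2) gives $\|x_i-\bar x_i\|\le C\theta\|\nabla\phi(\xi_i)\|$. By (10), the segment $[\bar x_i,x_i]$ lies in $T_1^n$.

This segment is in the budget hyperplane, so it is orthogonal to $\nabla\bar u(\bar x_i)$. Taylor's formula and (11) yield
$$\bar u(\bar x_i)-\bar u(x_i)\le C\|x_i-\bar x_i\|^2\le C\theta^2(s_i-s^*).$$
Fix $\theta$ with $C\theta^2<\ell$. The right side is then less than $\bar u(\bar x_i)-t$. Hence $\bar u(x_i)>t$, and $i$ is of type $(+)$.

Let $y\in O$ have coordinates $(z,s^*)$. Then $\bar u(y)=t$, so Lemma 8.1 gives $u_-(y)\le t$. On the other hand $u_+(y)\ge u(y)=t+\theta\varepsilon$. Thus $W(u,\mathcal F)\ge\theta\varepsilon$. $\square$

## 9 If Smoothness Is Taken on Trust.

We prove Theorem 4.3.

a) *Upper bound.* Take the tree with $a=0$ and the root budgets for $\eta=\sqrt\varepsilon$. Build a frame at each level $t_j$ by rule (9), taking for $\hat x$ the demand $x_{\nu'}^\pm$ already observed. The verification of (5) in Section 6.4 applies. This uses at most $C\varepsilon^{-1/2}\Gamma_0(\varepsilon)$ budgets. Return any $\hat u\in\mathcal U$ which gives the observed demands.

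Let $y\in K$. Along the segment $y+\lambda e$, $|\lambda|\le\alpha/2$, the derivatives of $u$ and $\hat u$ lie in $[\Lambda^{-1},\Lambda]$, by (1) and Section 3 b). The second derivative of $\hat u-u$ is bounded by $C$.

By (8), $t_j\le u(y)\le t_{j+1}$ for some $j$. The segment meets these two levels of $u$ at points $y',y''$ which enclose $y$ and are at most $C\sqrt\varepsilon$ apart. Apply Lemma 6.1, with $v=\hat u$, to the two points of the segment where $u=t_j\pm\kappa\varepsilon$. They are within $C\varepsilon$ of $y'$, so $|\hat u(y')-u(y')|\le C\varepsilon$. The same holds at $y''$. Linear interpolation gives
$$|\hat u(y)-u(y)|\le C\varepsilon+C\|y'-y''\|^2\le C\varepsilon .$$

b) *Lower bound.* Run on $\bar u$ a procedure which uses $N\le(c_0/8)\,\varepsilon^{-1/2}\Gamma_0(\varepsilon)$ budgets, and let $x_i$ be the answers. By averaging, there is $s_0\in[0,1]$ such that $I=\{i:|s(x_i)-s_0|\le4\sqrt\varepsilon\}$ has at most $8\sqrt\varepsilon N\le c_0\Gamma_0(\varepsilon)$ elements. Apply Proposition 7.1 with $a=0$ to the points $(\xi(x_i),0)$, $i\in I$, and set
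$$u=\bar u+\theta\,\chi\Big(\frac{s-s_0}{\sqrt\varepsilon}\Big)\phi(\xi).$$
By (10), the perturbation has $C^2$ norm at most $C\theta$. So $u\in\mathcal U$ for a small constant $\theta$.

At every $x_i$ the gradients of $u$ and $\bar u$ are proportional. By induction, the procedure asks the same questions and receives the same answers for both utilities. Since $\sup_K|u-\bar u|=\theta\varepsilon$, its error is at least $\theta\varepsilon/2$ for one of them. $\square$

## 10 Conclusion

For a regular utility, a thin sandwich requires both enough observations near each indifference surface and short revealed preference steps linking them. The links dominate the cost for two goods, and the two costs have the same exponent for three, where a squared logarithm appears. When one panel must serve a whole $C^2$ neighborhood, the critical number of goods moves from three to five. One preliminary round of questions removes this loss.

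All the bounds hold up to constants, for a fixed number of goods and exact data. The lower bounds in Theorems 4.2 and 4.3 concern deterministic procedures and use perturbations which are small only in $C^2$. We do not determine the best constants, nor the corresponding orders for smoother classes or randomized procedures.
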